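# Instance-Optimal Label Complexity of Active Two-Sample Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

In active two-sample testing, features are free and the analyst pays for each group label she reveals. We determine how many labels she needs when the feature space is partitioned into cells and she does not know which cells are informative. The answer is an explicit formula. It holds for every vector of class probabilities bounded away from 0 and 1, every number of cells, and all Type I and Type II error levels up to 1/4. The upper and lower bounds differ only by a constant factor. The largest mutual information reachable by querying governs the cost when the Type I level is very small, and the ordinary mutual information governs it when the Type II level is very small. At conventional levels the cost is governed by a weak-type version of mutual information. We also characterize every permutation-invariant composite alternative, when the Type II level is at most the Type I level, and find the price of not knowing the alternative. The upper bounds come from one family of anytime-valid tests. The lower bound covers all adaptive query schemes and rests on the van der Waerden inequality for permanents.

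## 1 Introduction

A two-sample test asks whether a feature $S$ is independent of a group label $Z\in\{0,1\}$. Li et al. (2024) studied this question when unlabeled features are plentiful and labels are expensive, as when a digital measurement is validated against a brain scan. They explained the benefit of active querying through mutual information (MI). Labeling the most extreme features raises the MI per label from $I=I(S;Z)$ to a maximal value $I^*$.

That explanation applies once the extreme features have been found. Finding them also costs labels, and their finite-sample analysis takes the classifier's error as given. It therefore leaves open how many labels a given problem requires in total.

We answer this question for a partition of the feature space into $K$ cells, the setting of their finite-sample analysis. Let $d_1\ge\dots\ge d_K$ be the sorted squared deviations of the cells' class probabilities from the class prior. Our main theorem states that the label budget needed for Type I error $\alpha$ and Type II error $\beta$ is, up to a constant factor,

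$$
\mathsf N=\min_{k:\,d_k>0}\left\{\frac{\log(1/\alpha)}{d_k}+\frac{K\log(1/\beta)}{k\,d_k+\sum_{i\le \min\{k,\,\log(1/\beta)\}}d_i}\right\}.\tag{1}
$$

The second term is the cost of locating one of the $k$ best cells. The first is the cost of confirming it. Our contributions are as follows.

- We prove (1) for each instance separately (Theorem 5.4). The lower bound holds even if the analyst knows the class probabilities and lacks only their assignment to cells.
- We extend the characterization to permutation-invariant composite alternatives (Theorem 5.3). For $\beta\le\alpha$, not knowing the deviations costs a worst-case factor of order exactly $1+\log_+(K/\log(1/\beta))$ (Corollary 5.6).
- We give a lower-bound method for adaptive sampling that handles all signal strengths at once, without a logarithmic loss (Appendix C).

## 2 Related Works

Li et al. (2022) introduced label-efficient two-sample testing and the bimodal query. Li et al. (2024) made the test sequential, building on Lhéritier and Cazals (2018). Neither gives a lower bound on the total label cost. Active hypothesis testing goes back to Chernoff (1959). Hsu and Shekhar (2025) give upper bounds for two-sample testing with several data sources. Sandoval et al. (2026) obtain the optimal rejection time for multi-armed global nulls as $\alpha\to0$. In that limit the cost of locating a good source is negligible.

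The cost of search has been studied closely when there are two kinds of cells. See Castro (2014) for sparse detection, and Chandrasekaran and Karp (2014), Jamieson et al. (2016) and Lee and Valiant (2021) for populations of coins. For general vectors of means, the closest results we know are those of Katz-Samuels and Jamieson (2020) on finding good arms and Saad et al. (2023) on comparing experts over many tasks. Trade-offs over a rank $k$ already appear there, in bounds that carry extra logarithmic factors. Such factors hide the difference between MI and the quantity in (1).

Taking the worst case over permutations of one instance is a standard benchmark in best-arm identification (Chen et al., 2017; Simchowitz et al., 2017). Valiant and Valiant (2017) developed instance-optimal testing for passive data.

Several of our tools are borrowed. Dividing a budget among sampling depths is Levin's work investment strategy (see Goldreich, 2014). Bounding a permanent through matrix scaling and the van der Waerden inequality is the approach of Linial et al. (2000). Han and Niles-Weed (2024) use permanents to study permutation mixtures under non-adaptive sampling.

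## 3 Problem Statement and Preliminaries

### 3.1 Notations

Let $A_1,\dots,A_K$ be cells of equal probability that partition the feature space. Put

$$
\eta_c=P(Z=1\mid S\in A_c),\qquad \pi=\pi(\eta)=\frac1K\sum_c\eta_c .
$$

Let $h_1,\dots,h_K$ be the numbers $\eta_c-\pi$ in decreasing order of absolute value, and let $d_i=h_i^2$. For $\alpha,\beta\in(0,1/4]$ write

$$
a=\log(1/\alpha),\qquad b=\log(1/\beta),\qquad \ell=\max(a,b).
$$

**Assumption 3.1 (Overlap).** Under the alternative, $\eta$ is a nonconstant vector in $[\kappa,1-\kappa]^K$, for a fixed $\kappa\in(0,1/4]$.

The letter $C$ denotes a constant that depends only on $\kappa$ and may change from line to line. The symbols $\asymp$ and $\gtrsim$ hide such constants. Bernoulli divergences are comparable to squared differences under Assumption 3.1, so

$$
I\asymp\frac1K\sum_i d_i,\qquad I^*\asymp d_1 .
$$

Here $I^*$ is the largest MI over all reweightings of the cells. We also define the *weak information*

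$$
J=\max_k\frac kK\,d_k .
$$

### 3.2 The problem

**Assumption 3.2 (Sufficient pool).** Every cell contains at least as many unlabeled features as the label budget.

> **The active testing problem.** At each step the analyst chooses a cell $c$, using past labels and independent randomness, and receives a fresh Bernoulli$(\eta_c)$ label. After at most $N_q$ labels she rejects or retains the null hypothesis $H_0$ that $\eta$ is constant.

Independence of $S$ and $Z$ implies $H_0$. Our upper bounds apply to any joint distribution with cell averages $\eta$. Our lower bounds apply to posteriors that are constant on cells, for which the choice of a feature within a cell is irrelevant.

### 3.3 Evaluation metrics

For a set $\mathcal F$ of alternatives, $N^*(\mathcal F)$ is the smallest budget for which some test has Type I error at most $\alpha$ at every constant vector and Type II error at most $\beta$ at every $\eta\in\mathcal F$. We write $N^*(\eta)$ when $\mathcal F$ consists of the permutations of $\eta$.

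Both $I$ and $I^*$ are permutation invariant. Hence $N^*(\eta)$ limits any guarantee stated in terms of them, or in terms of any other symmetric function of $\eta$.

## 4 A Sequential Two-Sample Testing Statistic

Our statistic measures how long it takes to dismiss cells as uninformative.

**Definition 4.1 (Probe).** A probe has a cell $c$, a threshold $x>0$ and a size $s\ge1$, with $sx^2\ge1$. Its $u$-th step queries a label $Z_u$ from $c$ and a label $Z_u'$ from a fresh uniformly random cell, and records $Y_u=Z_u-Z_u'$. It stops at the first integer $u\ge4s$ with $|Y_1+\dots+Y_u|<xu/2$.

Under $H_0$ a probe stops quickly. If $|\eta_c-\pi|\ge x$, it has a good chance of never stopping.

A *depth* is a number $t\in\{1,2,4,\dots\}$. A *design* is a vector $w=(w_t)$ of nonnegative weights on depths with $\sum_tw_t\le1$.

> **Algorithm 1.** The inputs are an integer $n\ge1$, a design $w$, and the levels $\alpha,\beta$.
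>
> 1. For each depth $t\le n/\ell$, list $\lceil 2nw_t/t\rceil$ probes at independent uniformly random cells, with $s=t$ and $x^2=1/t$.
> 2. If $n\ge\max(K,\ell)$, also list one probe at every cell, with $s=n/K$ and $x^2=\max(K,\ell)/n$.
> 3. Run the probes one after another. After each step compute
> $$W=\exp\left\{-\frac{\ell}{8n}\Big(\text{total steps so far}-16\sum_{\text{probes started}}s\Big)\right\}.$$
> 4. Reject $H_0$ as soon as $W\le\alpha$. Retain $H_0$ if all probes stop first.

## 5 Label Complexity of Active Two-Sample Testing

### 5.1 The test is anytime-valid

Let $q_t=\frac1K\#\{i:td_i\ge1\}$ be the fraction of cells visible at depth $t$. Define the *score*

$$
\mathcal S_{n,w}(\eta)=n\sum_{t\le n/\ell}\frac{w_tq_t}{t}+\frac nK\sum_{i:\ nd_i\ge\max(K,\ell)}d_i .\tag{2}
$$

Both index sets grow with $n$, so

$$
\mathcal S_{Rn,w}\ge R\,\mathcal S_{n,w}\qquad\text{for }R\ge1.\tag{3}
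$$

**Theorem 5.1.** Algorithm 1 uses at most $176n$ labels. Under $H_0$, the probability that $W$ ever falls to $\alpha$ or below is at most $\alpha$. At any $\eta$, the Type II error is at most $\exp(-\mathcal S_{n,w}(\eta))$.

### 5.2 Asymptotic properties

We first record an elementary limit on active querying. Put

$$
G_1=\prod_c\eta_c^{1/K},\qquad G_0=\prod_c(1-\eta_c)^{1/K},\qquad U=-\log(G_0+G_1).
$$

The number $U$ is the umlaut information of Girardi et al. (2025).

**Proposition 5.2.** Every level-$\alpha$ test with $n$ labels has Type II error at least $(1-\alpha)e^{-nU}$ at some permutation of $\eta$. For fixed $\eta$ and $\alpha$, random labeling achieves $e^{-nU+o(n)}$ at all permutations.

Thus no query scheme improves the Type II error exponent of random labeling for every arrangement of the cells. To see the gain from active querying at a fixed level $\alpha$, one needs a finite-sample analysis.

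### 5.3 Finite-sample analysis

Let $n^\circ(\mathcal F)$ be the least integer $n\ge1$ with the following property:

> For each $p\in[0,1]$ there is a design $w$ such that $\mathcal S_{n,w}(\eta)\ge b$ for all $\eta\in\mathcal F$ with $|\pi(\eta)-p|\le\sqrt{b/n}$.

For fixed $n$ and $p$ this is a system of linear inequalities in $w$. The design may depend on $p$ because the analyst can estimate the class prior first.

**Theorem 5.3.** Let $\mathcal F$ be a nonempty permutation-invariant set of alternatives. Suppose that $\beta\le\alpha$, or that $\mathcal F$ consists of the permutations of one vector. Then

$$
N^*(\mathcal F)\asymp n^\circ(\mathcal F).
$$

In these cases Algorithm 1, with a suitable design, matches every adaptive test up to a constant factor. Solving the linear system for one vector gives our main result.

**Theorem 5.4 (Instance-optimal label complexity).** For every $K\ge2$, every $\eta$ satisfying Assumption 3.1, and all $\alpha,\beta\in(0,1/4]$,

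$$
N^*(\eta)\asymp\mathsf N=\min_{k:\,d_k>0}\left\{\frac a{d_k}+\frac{Kb}{\Phi_k}\right\},\qquad \Phi_k=kd_k+\sum_{i\le\min(k,b)}d_i .
$$

**Corollary 5.5.** If $a\ge Kb$, then $N^*(\eta)\asymp a/I^*$. If $a\le b$, then

$$
N^*(\eta)\asymp\frac{b}{J+\frac1K\sum_{i\le\min(b,K)}d_i}.\tag{4}
$$

Three information quantities therefore govern three regimes.

- When $\alpha$ is very small, confirmation dominates and the rate $I^*$ of the bimodal query is correct.
- When $b\ge\max(a,K)$, the cost is of order $b/I$.
- When $\alpha$ and $\beta$ are fixed, the cost is of order $1/J$.

Formula (4) shows how the last two regimes join. The information in the best $\log(1/\beta)$ cells adds up. The remaining cells contribute only through their single best scale.

**Corollary 5.6 (Unknown deviations).** Let $\lambda=1+\lceil\log_2\max(1,K/\ell)\rceil$. For every $n$, one test with $C\lambda n$ labels has errors at most $(\alpha,\beta)$ for every $\eta$ with $N^*(\eta)\le n$. For every $K$ and all $\beta\le\alpha$, there is an $n$ at which every such test needs at least $\lambda n/C$ labels.

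## 6 Examples

Each profile below can be realized by pairing cells with opposite deviations.

**One signal strength.** If $k$ cells have $d_i=x^2$ and the others have $d_i=0$, then $N^*\asymp(a+Kb/k)/x^2$. This is the familiar cost of sparse search.

**Slow decay.** If $d_i\asymp i^{-1/2}$, then $\Phi_k\asymp\sqrt k$, and $N^*\asymp\sqrt{Kab}$ for $b\le a\le Kb$. At $a=b\sqrt K$ this is $bK^{3/4}$. The sum $a/I^*+b/I$ of the two asymptotic costs is only of order $bK^{1/2}$. Asymptotic MI calculations can thus understate the label cost by a power of $K$.

**Critical decay.** If $d_i\asymp1/i$, then $N^*\asymp Kb/\log(2b)$ for $a\le b\le K$. The cost is sublinear in $\log(1/\beta)$, so repeating an optimal constant-error test is not optimal.

## 7 Conclusion

We determined the label complexity of active two-sample testing on a partition, instance by instance and at all error levels up to 1/4. The constants depend on the overlap $\kappa$ and have not been optimized. The benchmark gives the analyst no prior knowledge of how the cells are arranged, so it does not measure gains from geometric structure. For general composite alternatives with $\alpha<\beta$ we prove only the upper bound. In that case, deviations too weak to justify rejection may still reveal which design to use.

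## References

- Castro, R. (2014). Adaptive sensing performance lower bounds for sparse signal detection and support estimation. *Bernoulli*.
- Chandrasekaran, K., Karp, R. (2014). Finding a most biased coin with fewest flips. *COLT*.
- Chen, L., Li, J., Qiao, M. (2017). Towards instance optimal bounds for best arm identification. *COLT*.
- Chernoff, H. (1959). Sequential design of experiments. *Ann. Math. Statist.*
- Egorychev, G. (1981). The solution of van der Waerden's problem for permanents. *Adv. Math.*
- Falikman, D. (1981). Proof of the van der Waerden conjecture regarding the permanent of a doubly stochastic matrix. *Math. Notes*.
- Girardi, F., et al. (2025). Umlaut information. Preprint.
- Goldreich, O. (2014). On multiple input problems in property testing. *RANDOM*.
- Han, Y., Niles-Weed, J. (2024). Approximate independence of permutation mixtures. Preprint.
- Hsu, C.-Y., Shekhar, S. (2025). Active nonparametric two-sample testing by betting on heterogeneous data sources. arXiv:2512.22403.
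- Jamieson, K., Haas, D., Recht, B. (2016). On the detection of mixture distributions with applications to the most biased coin problem. arXiv:1603.08037.
- Katz-Samuels, J., Jamieson, K. (2020). The true sample complexity of identifying good arms. *AISTATS*.
- Lee, J., Valiant, P. (2021). Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. *SODA*.
- Lhéritier, A., Cazals, F. (2018). A sequential non-parametric multivariate two-sample test. *IEEE Trans. Inf. Theory*.
- Li, W., Dasarathy, G., Ramamurthy, K. N., Berisha, V. (2022). A label-efficient two-sample test. *UAI*.
- Li, W., Kadambi, P., Saidi, P., Ramamurthy, K. N., Dasarathy, G., Berisha, V. (2024). Active sequential two-sample testing. *TMLR*. arXiv:2301.12616.
- Linial, N., Samorodnitsky, A., Wigderson, A. (2000). A deterministic strongly polynomial algorithm for matrix scaling and approximate permanents. *Combinatorica*.
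- Saad, E. M., Verzelen, N., Carpentier, A. (2023). Active ranking of experts based on their performances in many tasks. *ICML*.
- Sandoval, R., Waudby-Smith, I., Jordan, M. (2026). Multi-armed sequential hypothesis testing by betting. arXiv:2603.17925.
- Simchowitz, M., Jamieson, K., Recht, B. (2017). The simulator: understanding adaptive sampling in the moderate-confidence regime. *COLT*.
- Sinkhorn, R. (1964). A relationship between arbitrary positive matrices and doubly stochastic matrices. *Ann. Math. Statist.*
- Valiant, G., Valiant, P. (2017). An automatic inequality prover and instance optimal identity testing. *SIAM J. Comput.*

## Appendix A: Proof of Theorem 5.1

We use Ville's inequality: a nonnegative supermartingale started at 1 ever reaches $y$ with probability at most $1/y$.

Give each probe its own independent infinite stream of labels, and let $\tau$ be its stopping time. With $h=\eta_c-\pi$, Hoeffding's lemma applied to both labels gives $\mathbb E e^{z(Y_u-h)}\le e^{z^2/4}$ for all real $z$.

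**Budget.** The sizes of the listed probes sum to at most $2n+\sum_{t\le n}t+n\le5n$. After $88n$ steps we would therefore have $W\le e^{-\ell}\le\alpha$. Each step uses two labels.

**Type I error.** Under $H_0$ we have $P(\tau>u)\le2e^{-x^2u/4}$ for integers $u\ge4s$. Since $s\ge1$ and $sx^2\ge1$, for all real $v\ge0$,

$$
P(\tau>8s+v)\le2e^{-x^2(7s+v)/4}\le e^{-x^2v/4}.
$$

Put $\theta=\ell/(8n)$. Every listed probe has $\theta\le x^2/8$, so

$$
\mathbb Ee^{\theta\tau}\le\frac{e^{8\theta s}}{1-4\theta/x^2}\le e^{16\theta s}.
$$

Hence $V_r=\exp\{\theta\sum_{j\le r}(\tau_j-16s_j)\}$ is a supermartingale in the probe index $r$. While probe $r$ runs, $1/W\le V_r$. Ville's inequality gives the claim.

**Type II error.** Suppose $h\ge x$; the case $h\le-x$ is symmetric. If the probe stops at step $u$, then at that step the supermartingale

$$
\exp\Big\{h\sum_{j\le u}(h-Y_j)-uh^2/4\Big\}
$$

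is at least $e^{uh^2/4}\ge e^{sh^2}$. So $P(\tau<\infty)\le e^{-sh^2}$ whenever $|h|\ge x$.

A probe of depth $t$ from step 1 thus stops with probability at most $1-(1-e^{-1})q_t\le e^{-q_t/2}$. A probe from step 2, at a cell with $nd_i\ge\max(K,\ell)$, stops with probability at most $e^{-nd_i/K}$. The test retains $H_0$ only if all probes stop. Multiplying these probabilities gives $e^{-\mathcal S_{n,w}(\eta)}$. ∎

## Appendix B: Proof of Proposition 5.2

Put $p=G_1/(G_0+G_1)$. Fix a transcript with labels $z_1,\dots,z_u$, where $u\le n$. By the AM–GM inequality, its likelihood averaged over permutations of $\eta$ is at least

$$
\prod_jG_{z_j}=e^{-uU}\prod_jp^{z_j}(1-p)^{1-z_j}.
$$

Since $U\ge0$, integrating over the transcripts that retain $H_0$ proves the lower bound.

For the upper bound, query uniformly random cells. Retain $H_0$ if the empirical law of (cell, label) is within $n^{-1/3}$ in total variation of Uniform $\times$ Bernoulli$(q)$ for some $q$. The Type I error tends to zero uniformly. By the method of types, the Type II exponent is at least

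$$
\min_q\frac1K\sum_c\mathrm{kl}(q\|\eta_c)=\min_q\{\mathrm{kl}(q\|p)+U\}=U,
$$

where kl denotes the Bernoulli Kullback–Leibler divergence. ∎

## Appendix C: Proof of Theorem 5.3 and Its Preliminaries

### C.1 Preliminaries

Fix any test with at most $n$ labels. Write $P_\xi$ for the law of its transcript, including its internal randomness, when the cell probabilities are $\xi$. In this subsection all cell probabilities lie in $\mathcal I=[\kappa/2,1-\kappa/2]$.

**Lemma C.1 (Random perturbations).** Let $\xi$ be fixed and $\xi'$ random, with $\mathbb E(\xi_c'-\xi_c)^2\le\rho$ for every $c$. Then, for every event $\mathcal E$,

$$
P_\xi(\mathcal E)\le\big(\mathbb E_{\xi'}P_{\xi'}(\mathcal E)\big)^{0.9}e^{Cn\rho}.
$$

*Proof.* Let $\Lambda=\exp\mathbb E_{\xi'}\log(dP_{\xi'}/dP_\xi)$. By Jensen's inequality, $\Lambda\le\mathbb E_{\xi'}[dP_{\xi'}/dP_\xi]$. By Hölder's inequality,

$$
P_\xi(\mathcal E)\le(\mathbb E_\xi[1_{\mathcal E}\Lambda])^{0.9}(\mathbb E_\xi\Lambda^{-9})^{0.1}.
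$$

Consider a query at $c$, and let $\zeta$ be the likelihood ratio of its label. The query multiplies $\Lambda^{-9}$ by $\exp\mathbb E_{\xi'}[-9\log\zeta]\le\mathbb E_{\xi'}\zeta^{-9}$. For fixed $\xi'$, the variable $\zeta$ has conditional mean 1, is bounded away from 0, and satisfies $|\zeta-1|\le C|\xi_c'-\xi_c|$. The factor therefore has conditional mean at most $1+C\rho$. Hence $\mathbb E_\xi\Lambda^{-9}\le e^{Cn\rho}$. ∎

For Lemmas C.2 and C.4, fix $p\in\mathcal I$, $\epsilon>0$ and a *baseline* $\xi$ with $|\xi_c-p|\le\epsilon$ for all $c$. Expectations are under $P_\xi$.

Call $x$ *admissible* if $|x|>\epsilon$ and $p+x\in\mathcal I$. For such $x$, let $t(x)$ be the depth with $1\le t(x)x^2<2$. Let $L_c(x)$ be the likelihood ratio of Bernoulli$(p+x)$ to Bernoulli$(\xi_c)$ on the labels obtained from $c$. A query at $c$ multiplies $L_c(x)$ by a factor that has conditional mean 1, lies in $[1/C,C]$, and is within $C|x|$ of 1.

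We truncate likelihood ratios with the concave function

$$
\chi(L)=\begin{cases}L,&0\le L\le3/2,\\ L-\tfrac12(L-\tfrac32)^2,&3/2\le L\le5/2,\\ 2,&L\ge5/2.\end{cases}
$$

We will use the following fact.

> **(F)** If $f$ is $\chi$, $(\chi-1)^2$ or $\log$, then a query at $c$ changes $f(L_c(x))$ by at most $C|x|$. The conditional mean of the change is at most $Cx^2$ in absolute value.

This follows from Taylor's theorem. For the first two functions, note that there is no change at all when $L_c(x)$ exceeds a constant.

**Lemma C.2 (One label serves boundedly many scales).** There is a design $\omega$, depending only on the test, $\xi$, $p$ and $\epsilon$, such that every admissible $x$ satisfies

$$
\phi(x):=\sum_c\mathbb E\big[1-\chi(L_c(x))\big]\le Cn\,\omega_{t(x)}\,x^2 .
$$

Each summand is nonnegative.

*Proof.* Nonnegativity follows from $\mathbb EL_c(x)=1$ and $\chi(L)\le L$. Let $\phi_t$ be the supremum of $\phi(x)$ over admissible $x$ with $t(x)=t$, or 0 if there is no such $x$. It suffices to prove $\sum_tt\phi_t\le Cn$, since we may then take $\omega_t=t\phi_t/(Cn)$.

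Choose an admissible $x_t$ with $t(x_t)=t$ for each of finitely many depths. Consider one query, at a cell $c$. By (F), the conditional mean increase of $t(1-\chi(L_c(x_t)))$ is at most $C$ for each $t$. We show that it vanishes for all but $C$ depths. Summing over queries and taking suprema then proves the lemma.

Discard the boundedly many depths with $|x_t|<2\epsilon$, and those with $|x_t|$ above a sufficiently small constant. For the remaining depths, the mean increase vanishes unless $L_c(x_t)\in[5/4,3]$. Indeed, outside this interval both possible next values lie in the same linear piece of $\chi$.

Put $y=p+x_t-\xi_c$, so that $|y|\asymp|x_t|$. Let $u$ be the number of earlier queries at $c$. We may assume $u\ge1$, since otherwise $L_c=1$. As a function of $y$, the log-likelihood ratio $F$ satisfies $F(0)=0$ and $-Cu\le F''\le-u$. With $s=F'(0)$ this gives

$$
sy-Cuy^2\le F(y)\le sy-uy^2/2 .
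$$

Suppose $F(y)\in[\log\frac54,\log3]$. Then $sy>0$ and $|y|\le2|s|/u$. There are two possibilities:

- $|y|\ge|s|/(2Cu)$, so that $|y|\asymp|s|/u$.
- $|y|<|s|/(2Cu)$, so that $F(y)\in[sy/2,sy]$ and $|y|\asymp1/|s|$.

Each possibility allows only boundedly many depths. ∎

The next lemma uses two published results. Every positive square matrix can be made doubly stochastic by rescaling its rows and columns (Sinkhorn, 1964). Every doubly stochastic $M\times M$ matrix has permanent at least $M!/M^M$ (Egorychev, 1981; Falikman, 1981).

**Lemma C.3.** Let $D$ be a positive $M\times M$ matrix. Let $\Gamma$ be a nonnegative $M\times M$ matrix whose rows and columns all have average 1. Then

$$
-\log\frac{\operatorname{per}D}{M!}\le\frac1M\sum_{i,c}\Gamma_{ic}\log\frac{\Gamma_{ic}}{D_{ic}} .
$$

*Proof.* Write $D_{ic}=x_i\Pi_{ic}y_c$ with $\Pi$ doubly stochastic. The left side is at most $M\log M-\sum_i\log x_i-\sum_c\log y_c$. The right side equals this quantity plus $\sum_i\mathrm{KL}(\Gamma_{i\cdot}/M\,\|\,\Pi_{i\cdot})$, which is nonnegative. ∎

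**Lemma C.4 (Planting).** Let $B$ be a set of $M$ cells, and let $x_1,\dots,x_r$ be admissible, with $r\le M/8$. For an injection $\sigma:[r]\to B$, obtain $\xi^\sigma$ from $\xi$ by giving cell $\sigma(i)$ the value $p+x_i$. Let $Q$ be the average of $P_{\xi^\sigma}$ over all injections. Then

$$
\mathrm{KL}(P_\xi\|Q)\le\frac{Cn}M\sum_{i\le r}\Big(\omega_{t(x_i)}+\frac{nx_i^2}M\Big)x_i^2+Cn\Big(\frac1M\sum_{i\le r}|x_i|\Big)^2 .
$$

*Proof.* We have $dQ/dP_\xi=\operatorname{per}(D)/M!$, where $D_{ic}=L_c(x_i)$ for $i\le r$ and $c\in B$, and the other $M-r$ rows consist of ones. We apply Lemma C.3 with a matrix $\Gamma$ that depends on the transcript.

*The first $r$ rows.* Put

$$
\delta_i=1-\frac1M\sum_{c\in B}\chi(D_{ic}),\qquad X_i=-\frac1M\sum_{c\in B}\log D_{ic}.
$$

If $\delta_i\le1/2$, set $\Gamma_{ic}=\chi(D_{ic})/(1-\delta_i)$. Since $\chi(L)\le L$, the row contributes at most $-\log(1-\delta_i)\le\delta_i+\delta_i^2$.

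If $\delta_i>1/2$, set $\Gamma_{ic}=1$. The row then contributes $X_i\le\frac12+X_i^2\le\delta_i+X_i^2$.

In both cases the row has average 1, has entries in $[0,4]$, and contributes at most $\delta_i+\delta_i^2+X_i^2$. By Lemma C.2,

$$
\mathbb E\delta_i\le Cn\,\omega_{t(x_i)}x_i^2/M .
$$

Each of $M\delta_i$ and $MX_i$ is a sum of at most $n$ increments covered by (F). Splitting these sums into predictable and martingale parts gives

$$
\mathbb E[\delta_i^2+X_i^2]\le C(n^2x_i^4+nx_i^2)/M^2 .
$$

Since $\sum_ix_i^2\le(\sum_i|x_i|)^2$, these rows obey the claimed bound.

*The remaining rows.* Give each of them the entries

$$
\gamma_c=1-\frac1{M-r}\sum_{i\le r}(\Gamma_{ic}-1).
$$

These are nonnegative because $3r\le M-r$. All row and column averages of $\Gamma$ now equal 1. Using $\gamma\log\gamma\le\gamma(\gamma-1)$, the remaining rows together contribute at most $\sum_c(\gamma_c-1)^2$.

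For $i\le r$ we have

$$
\mathbb E\sum_c(\Gamma_{ic}-1)^2\le4\,\mathbb E\sum_c(\chi(D_{ic})-1)^2\le Cnx_i^2 .
$$

The first inequality holds because centering at the mean minimizes a sum of squares. The second is (F). Minkowski's inequality now gives

$$
\mathbb E\sum_c(\gamma_c-1)^2\le Cn\Big(\frac1M\sum_i|x_i|\Big)^2 .\qquad∎
$$

### C.2 Proof of Theorem 5.3

**Upper bound.** Let $n=n^\circ(\mathcal F)$. Estimate $\pi$ by the mean $p$ of $n$ labels from uniformly random cells. By Hoeffding's inequality, $|p-\pi|\le\sqrt{b/n}$ except with probability $2\beta^2$. Then run Algorithm 1 on fresh labels, with parameter $2n$ and the design belonging to $p$. By (3) and Theorem 5.1, the Type I error is at most $\alpha$ and the Type II error is at most $3\beta^2\le\beta$.

**Lower bound.** Suppose a test with $n$ labels has errors at most $(\alpha,\beta)$ on $\mathcal F$. Necessarily $n\ge1$. Let $R$ be a large integer depending only on $\kappa$, and suppose for contradiction that $R^2n<n^\circ(\mathcal F)$. Put

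$$
n'=Rn,\qquad\epsilon^2=2\ell/n'.
$$

By the definition of $n^\circ$ and (3), there is a $p$ with the following property. For every design $w$, some $\eta\in\mathcal F$ satisfies

$$
|\pi(\eta)-p|\le\epsilon/\sqrt{2R},\qquad\mathcal S_{n',w}(\eta)<b/R.\tag{5}
$$

We may take $p\in[\kappa,1-\kappa]$. If $\mathcal F$ consists of the permutations of one vector, we may take $p=\pi$, and that vector satisfies (5) for every design.

**Step 1: Consequences of a small score.** Call a deviation $h_i$ *small* if $|h_i|\le\epsilon$, and let $m$ be the number of deviations that are not small. Call these *large* if $n'd_i\ge K$, and *medium* otherwise.

If $m\ge1$, then $\epsilon<1$, so $|\pi-p|\le\kappa/2$ for large $R$. Hence $h_1,\dots,h_m$ are admissible. Write $t_i=t(h_i)$.

Let $T$ be the largest integer power of 2 not exceeding $n'/\ell$. Given any design $\omega$, define

$$
w_t=\frac{\omega_t}3+\frac1{12}\sqrt{\frac tT}\,1\{t\le T\}+\frac{n'}{6Kt}\,1\{t\ge n'/K\}.\tag{6}
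$$

Summing the geometric series shows that $w$ is a design. We claim that (5), for this $w$, implies

$$
\frac mK\le\frac{12b}{R\ell},\qquad\frac nK\sum_{\text{large}}d_i\le\frac bR,\tag{7}
$$

$$
\frac nK\sum_{\text{medium}}\Big(\omega_{t_i}+\frac{nd_i}K\Big)d_i+n\Big(\frac1K\sum_{\text{medium}}|h_i|\Big)^2\le\frac{Cb}R .\tag{8}
$$

These are trivial if $m=0$. Otherwise $t_i<2/d_i<n'/\ell$ for $i\le m$, so $t_i\le T$ and $m/K\le q_T$. The term $t=T$ of (2) gives the first part of (7), and the second sum in (2) gives the second part.

A medium deviation has $t_i>n'/K$ and $d_i<2/t_i$, so $\omega_{t_i}+nd_i/K\le12w_{t_i}$. The first term of (8) is therefore at most

$$
24n\sum_{t\le T}\frac{w_tq_t}t\le\frac{24b}{R^2}.
$$

For the second term,

$$
\frac1K\sum_{\text{medium}}|h_i|\le\sum_{t\le T}q_t\sqrt{\frac2t}\le12\sqrt{2T}\sum_{t\le T}\frac{w_tq_t}t\le\frac{12\sqrt{2T}\,b}{Rn'} .
$$

Squaring and using $Tb\le n'$ proves (8). For large $R$, (7) also gives $m\le K/128$.

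**Step 2: Baseline, planting and repair.** Let $\mathcal E$ be the event that the test retains $H_0$. We construct a baseline $\xi$, an alternative $\eta$ and a set of cells $B$ with four properties.

1. $P_\xi(\mathcal E)\ge2/3$.
2. The bounds (7) and (8) hold with the design $\omega$ that Lemma C.2 assigns to $\xi$.
3. $|B|\ge K/16$.
4. Whenever the medium deviations are planted in $B$, giving $\xi^\sigma$, there is a random permutation $\xi'$ of $\eta$ with $n\max_c\mathbb E(\xi_c'-\xi_c^\sigma)^2\le Cb/R$.

*Case $\beta\le\alpha$.* Take $\xi\equiv p$, which gives property 1. The design $\omega$ does not depend on any alternative. Define $w$ by (6) and choose $\eta$ by (5), which gives property 2.

Let $B$ and $B'$ be disjoint sets of $\lfloor K/2\rfloor$ cells. To form $\xi'$, keep the medium deviations where they were planted, and place the large ones in $B'$ by a uniformly random injection. Put the small ones in the remaining cells, and use the center $\pi$ in place of $p$. Then

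$$
\mathbb E(\xi'_c-\xi_c^\sigma)^2\le4\epsilon^2+\frac CK\sum_{\text{large}}d_i .
$$

Here $\ell=b$, so $n\epsilon^2=2b/R$. Property 4 follows from (7).

*Case $\alpha<\beta$, with one vector $\eta$ and $p=\pi$.* Now $n\epsilon^2=2a/R$ may be much larger than $b$, so the small deviations must be part of the baseline. Step 1 holds for every $\omega$. This gives $m\le K/128$, and it gives property 2 for any baseline.

Any baseline within $\epsilon$ of the constant vector $\pi$ has property 1. Indeed, for large $R$, Lemma C.1 gives

$$
P_\xi(\mathcal E^c)\le\alpha^{0.9}e^{Ca/R}\le\alpha^{0.8}\le1/3.
$$

If $m=0$, taking $\xi=\eta$ already contradicts $\beta\le1/4$. Assume therefore that $m\ge1$.

Sort the small deviations as $v_1\le\dots\le v_{K-m}$, and choose $j$ to maximize $v_j-8\epsilon j/K$. Since $v_j-v_1\le2\epsilon$, we have $j-1\le K/4$. Also

$$
0\le v_{j+u}-v_j\le8\epsilon u/K\qquad(0\le u\le K-m-j).\tag{9}
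$$

Define the baseline by giving cell $c\le K-m$ the value $\pi+v_c$. Give the remaining $m$ cells the value $\pi+v_j$, and call that set of cells $B_0$.

Let $H$ be the largest integer with $m2^{H+1}\le K/2$. Starting at cell $j$, take consecutive blocks $B_1,\dots,B_H$ with $|B_l|=m2^l$. They fit among the first $K-m$ cells, and $|B_H|>K/8$. Split $B_H$ into halves $B$ and $B'$. This gives property 3.

For each $i\le m$, build a chain of cells $c_{i,0},\dots,c_{i,H}$ as follows.

- For $l<H$, the map $i\mapsto c_{i,l}$ is a uniformly random injection into $B_l$.
- For medium $i$, the cell $c_{i,H}\in B$ is the planted position.
- For large $i$, the cells $c_{i,H}$ are given by a uniformly random injection into $B'$.

Define $\xi'$ by giving $c_{i,l}$ the baseline value of $c_{i,l+1}$ for $l<H$, and giving $c_{i,H}$ the value $\pi+h_i$. All other cells keep their baseline values. This removes the $m$ extra copies of $v_j$ and inserts $h_1,\dots,h_m$. So $\xi'$ is a permutation of $\eta$.

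A cell in $B_l$ with $l<H$ lies on a chain with probability $2^{-l}$. By (9), its value then changes by at most $32\epsilon m2^l/K$. As $m2^l\le K$, its mean squared change is at most $C\epsilon^2m/K$. A cell in $B'$ has mean squared change at most $\frac CK\sum_{\text{large}}d_i$. All other cells agree with $\xi^\sigma$. By (7), $n\epsilon^2m/K\le24b/R^2$, and property 4 follows.

**Step 3: The contradiction.** Let $Q$ be the mixture obtained by planting the medium deviations uniformly in $B$. Their number is at most $K/128\le|B|/8$. Lemma C.4 and (8) give

$$
\mathrm{KL}(P_\xi\|Q)\le Cb/R .
$$

Every realization of $\xi'$ lies in $\mathcal F$. Apply Lemma C.1 to each $\xi^\sigma$, using property 4. For large $R$ this yields

$$
Q(\mathcal E)\le\beta^{0.9}e^{Cb/R}\le\beta^{0.8}\le1/3 .
$$

There is an absolute constant $c_0>0$ with $\mathrm{kl}(2/3\,\|\,q)\ge c_0\log(1/q)$ for all $q\le1/3$. By property 1 and data processing, $\mathrm{KL}(P_\xi\|Q)\ge0.8\,c_0b$. This is a contradiction for large $R$. Hence $N^*(\mathcal F)\ge n^\circ(\mathcal F)/R^2$. ∎

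## Appendix D: Proofs of Theorem 5.4 and Its Corollaries

### D.1 Proof of Theorem 5.4

For the permutations of one vector, $n^\circ$ is the least $n$ with

$$
\max_{t\le n/\ell}\frac{nq_t}t+\frac nK\sum_{i:\ nd_i\ge\max(K,\ell)}d_i\ \ge\ b,\tag{10}
$$

where an empty maximum is zero. By Theorem 5.3, it suffices to show $\mathsf N/3\le n^\circ\le\lceil8\mathsf N\rceil$.

Suppose first that (10) holds. One of its two terms is at least $b/2$.

- If it is the first, attained at $t$, take $k=Kq_t$. Then $d_k\ge1/t\ge a/n$ and $\Phi_k\ge k/t\ge Kb/(2n)$.
- If it is the second, let $k$ be the number of summands. Then $d_k\ge a/n$. If $k\le b$, then $\Phi_k\ge\sum_{i\le k}d_i\ge Kb/(2n)$. If $k>b$, then $\Phi_k\ge kd_k\ge Kb/n$.

In all cases $\mathsf N\le3n$.

Conversely, let $n\ge8\mathsf N$ and let $k$ attain the minimum in $\mathsf N$. Then $nd_k\ge8a$ and $n\Phi_k/K\ge8b$.

- Suppose $nkd_k/K\ge4b$. Then $nd_k\ge4\ell$. The depth $t$ with $1\le td_k<2$ satisfies $t\le n/\ell$ and $nq_t/t\ge2b$.
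- Otherwise $\sum_{i\le\min(k,b)}nd_i/K\ge4b$. The terms with $nd_i<K$ total at most $b$. The terms with $nd_i<\ell$ have $nd_i<b$, because $nd_i\ge8a$, so they also total at most $b$. The other terms all appear in (10) and total at least $2b$.

So (10) holds. ∎

### D.2 Proof of Corollary 5.5

Always $\mathsf N\ge a/d_1$. If $a\ge Kb$, the choice $k=1$ gives $\mathsf N\le2a/d_1$.

Now let $a\le b$, and put $\Psi=KJ+\sum_{i\le\min(b,K)}d_i$. Since $\Phi_k\le\Psi$ for all $k$, we have $\mathsf N\ge Kb/\Psi$.

For the reverse bound, choose $k$ as follows. If $KJ\ge\Psi/2$, take the $k$ that attains $J$. Otherwise take the largest $k\le\min(b,K)$ with $d_k\ge\Psi/(4K)$; the omitted terms total at most $\Psi/4$. In both cases $\Phi_k\ge\Psi/4$ and $d_k\ge\Psi/(4K)$. Hence $\mathsf N\le8Kb/\Psi$. ∎

### D.3 Proof of Corollary 5.6

**Upper bound.** By Theorem 5.3 there is an integer $n_1\le Cn$ such that every $\eta$ with $N^*(\eta)\le n$ satisfies (10) at $n_1$. Let $\bar w_t=1/\lambda$ on the depths in $(n_1/K,\,n_1/\ell]$, and $\bar w_t=0$ elsewhere. There are at most $\lambda$ such depths, so $\bar w$ is a design.

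For a depth $t\le\min(n_1/K,n_1/\ell)$, the quantity $n_1q_t/t$ is at most the second term of (10). Every other depth allowed in (10) has weight $1/\lambda$. It follows that $\mathcal S_{2\lambda n_1,\bar w}(\eta)\ge b$, and Theorem 5.1 applies.

**Lower bound.** Let $\beta\le\alpha$. For $1\le j\le\log_2K$, let $\eta^{(j)}$ have $2^{j-1}$ entries at each of the two values $\frac12\pm2^{-j/2}/4$, and all other entries equal to $\frac12$. Theorem 5.4 with $k=2^j$ gives $N^*(\eta^{(j)})\le CKb$.

Let $\mathcal F$ contain all permutations of these vectors, and write $n^\circ(\mathcal F)=\mu Kb$. Some design $w$ gives all of them a score of at least $b$ at this budget. A score at budget $n$ never exceeds $\frac{2n}K\sum_id_i$, so $\mu\ge8$.

When $2^j>\mu b$, the second sum in (2) is empty for $\eta^{(j)}$. The scores of these vectors therefore add up to at most

$$
\mu b\sum_t\frac{w_t}t\sum_{j:\,2^j\le t/16}2^j\le\frac{\mu b}8 .
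$$

There are at least $\log_2(K/(\mu b))-1$ such vectors, so $\mu/8\ge\log_2(K/(\mu b))-1$. Together with $\mu\ge8$, this gives $\mu\gtrsim\lambda$. By Theorem 5.3, $N^*(\mathcal F)\gtrsim\lambda Kb$, which proves the claim at $n=\lceil CKb\rceil$. ∎
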